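# Ball separation of prox-regular and strongly convex sets without nearest pairs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a real Hilbert space, let $S$ be an $r$-prox-regular set and $C$ an $s$-strongly convex set whose gap $g$ satisfies $0<g\le r-s$. We give a short proof, from the definitions, that some closed ball of radius $s$ contains $C$ while the concentric open ball of radius $s+g$ misses $S$. For $g<r-s$ this is the ball separation theorem of Adly, Nacry and Thibault. Their separation theorems at a contact point and by a quadratic functional follow from it.

**Keywords.** Prox-regular set, strongly convex set, ball separation, quadratic functional, nearest point.

## 1 Introduction

This note deals with the separation of a prox-regular set $S$ from a strongly convex set $C$ in a Hilbert space. If $r$ and $s$ are the respective constants of these sets and their gap $g$ satisfies $0<g<r-s$, then S. Adly, F. Nacry and L. Thibault [1, Theorem 5.4] obtain a point $a$ such that
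$$C\subset B[a,s]\quad\text{and}\quad S\cap B(a,s+g)=\emptyset .$$
They construct $a$ from a pair of points realizing the gap, and the difficulty lies in the existence of that pair. It rests on three results: the closedness of $S-C$ (quoted from G.E. Ivanov [6]), the $(r-s)$-prox-regularity of $S-C$, and the existence of metric projections near a prox-regular set.

We use none of these results, and we do not construct a nearest pair. Our observation is that *the centers of almost separating balls form a Cauchy sequence*, as one sees by expanding two squares. The argument also covers $g=r-s$, where a nearest pair may fail to exist. Besides the projection theorem for closed convex sets, it needs two classical elementary lemmas, both proved below.

Section 2 contains the definitions and the two lemmas. The main result is Theorem 3.1 in Section 3. The other two separation theorems of [1], namely Theorems 5.3 and 4.3 there, are deduced from it in Theorem 3.2 and, in Section 4, Theorem 4.1.

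## 2 Notation and preliminaries

Let $X\ne\{0\}$ be a real Hilbert space. We write $B(x,\rho)$ and $B[x,\rho]$ for its open and closed balls. For nonempty sets $S,C\subset X$, put
$$d_S(z):=\inf_{x\in S}\|z-x\|,\qquad \operatorname{Proj}_S(z):=\{x\in S:\|z-x\|=d_S(z)\},\qquad \operatorname{gap}(S,C):=\inf_C d_S .$$
A unique nearest point is denoted by $\operatorname{proj}_S(z)$. We will use the standard identity
$$\|w-(1-t)p-tq\|^2=(1-t)\|w-p\|^2+t\|w-q\|^2-t(1-t)\|p-q\|^2. \tag{2.1}$$

### 2.1 Nearest points and prox-regular sets

A vector $u$ is a *proximal normal* to $S$ at $x\in S$ if $x\in\operatorname{Proj}_S(x+tu)$ for some $t>0$.

**Definition 2.1** *Given $r\in\,]0,+\infty]$, a nonempty closed set $S\subset X$ is $r$-prox-regular if $x\in\operatorname{Proj}_S(x+tu)$ for each $x\in S$, each proximal normal $u$ at $x$ with $\|u\|\le1$, and each real $t\in\,]0,r]$.*

Thus, for such a set, if $z\notin S$, $x\in\operatorname{Proj}_S(z)$ and $u:=(z-x)/\|z-x\|$, then
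$$d_S(x+tu)=t\quad\text{for every real }t\in\,]0,r]. \tag{2.2}$$

The first lemma holds for arbitrary closed sets and goes back to S.B. Stechkin [11]. For completeness we include a proof, by an iteration of Borwein–Preiss type [4].

**Lemma 2.1** *If $S\subset X$ is nonempty and closed, then the points having a nearest point in $S$ are dense in $X$.*

**Proof.** Fix $z_0\in X$ and $\eta\in\,]0,1[$, and set $t_k:=\eta2^{-k}$. For $k\ge0$, choose $x_k\in S$ with $\|x_k-z_k\|^2\le d_S^2(z_k)+\eta8^{-k}$ and put $z_{k+1}:=(1-t_k)z_k+t_kx_k$. Writing (2.1) for $w=x_{k+1}$ and $w=x_k$ and subtracting, we get
$$
\begin{aligned}
t_k\|x_{k+1}-x_k\|^2&=\big(\|x_{k+1}-z_{k+1}\|^2-\|x_k-z_{k+1}\|^2\big)\\
&\quad+(1-t_k)\big(\|x_k-z_k\|^2-\|x_{k+1}-z_k\|^2\big)\le2\eta8^{-k}.
\end{aligned}
$$
Hence $\|x_{k+1}-x_k\|\le\sqrt2\,2^{-k}$. So $(x_k)$ converges to some $x\in S$, and all the $x_k$, and therefore all the $z_k$, lie in $B[z_0,M]$ with $M:=d_S(z_0)+4$. Then $\|z_{k+1}-z_k\|\le2Mt_k$, so $(z_k)$ converges to some $z\in B[z_0,4M\eta]$. The choice of $x_k$ gives $x\in\operatorname{Proj}_S(z)$, and $\eta$ is arbitrary. ■

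### 2.2 Strongly convex sets

**Definition 2.2** *Given a real $s>0$, a nonempty set $C\subset X$ is $s$-strongly convex if $C=\bigcap_{l\in L}B[l,s]$ for some nonempty $L\subset X$.*

Both parts of the second lemma are known. For (a) see [12, Proposition 16.8] and [10, Fact 2.5]. Part (b) is the supporting ball property of J.-P. Vial [13] and of E.S. Polovinkin and M.V. Balashov [9].

**Lemma 2.2** *Let $C$ be $s$-strongly convex.*

*(a) For $y,y'\in C$ and $t\in\,]0,1[$, one has $B[y_t,\delta_t]\subset C$, where*
$$y_t:=(1-t)y+ty'\quad\text{and}\quad\delta_t:=\frac{t(1-t)}{2s}\|y'-y\|^2 .$$

*(b) If $x\notin C$, $y:=\operatorname{proj}_C(x)$ and $v:=(y-x)/\|y-x\|$, then $C\subset B[y+sv,s]$.*

**Proof.** (a) We have $\delta_t\le s/2$, and (2.1) gives $\|l-y_t\|^2\le s^2-2s\delta_t\le(s-\delta_t)^2$ for each $l\in L$.

(b) By the projection theorem, $\langle v,\cdot-y\rangle\ge0$ on $C$. Given $y'\in C$, apply this to $y_t-\delta_tv\in C$ to obtain $t\langle v,y'-y\rangle\ge\delta_t$. Dividing by $t$ and letting $t\downarrow0$ yields $\|y'-y\|^2\le2s\langle v,y'-y\rangle$, that is, $\|y'-y-sv\|\le s$. ■

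## 3 Separation by balls

Separation of this kind originates with Vial [14, Theorem 5.1] in finite dimensions. It was extended to Hilbert spaces by Ivanov [6, Theorem 1.18.2] (see also the survey [5]), and to Banach space settings by Balashov and Ivanov [3] and by Ivanov and M.S. Lopushanski [8]. The nearest pair problem is studied in [7]. Our comparison of proofs is with [1]. We have not consulted the full texts of the other works just listed, and we claim no priority for the case $g=r-s$.

In [1] the center is placed on the line through a nearest pair, at distance $s$ beyond the point of $C$. We apply the same construction to almost nearest pairs.

**Theorem 3.1** *Let $S\subset X$ be $r$-prox-regular and $C\subset X$ be $s$-strongly convex, where $0<s<r\le+\infty$. Suppose that $g:=\operatorname{gap}(S,C)$ satisfies $0<g\le r-s$. Then there is $a\in X$ with*
$$C\subset B[a,s]\quad\text{and}\quad S\cap B(a,s+g)=\emptyset .$$
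*In particular, $S\cap B[a,s]=\emptyset$.*

**Proof.** *Step 1: almost separating balls.* Since $g=\inf_Cd_S>0$, Lemma 2.1 provides $z_n\notin S$ and $x_n\in\operatorname{Proj}_S(z_n)$ with $d_C(z_n)\to0$ and $d_S(z_n)\to g$. Set $y_n:=\operatorname{proj}_C(x_n)$ and $g_n:=\|y_n-x_n\|$. Then $g\le g_n\le d_S(z_n)+d_C(z_n)$, so $g_n\to g$. Define
$$u_n:=\frac{z_n-x_n}{d_S(z_n)},\qquad v_n:=\frac{y_n-x_n}{g_n},\qquad a_n:=y_n+sv_n=x_n+(s+g_n)v_n .$$
By the projection theorem, $\langle v_n,\cdot-x_n\rangle\ge g_n$ on $C$. Consequently
$$d_S(z_n)\langle v_n,u_n\rangle=\langle v_n,z_n-x_n\rangle\ge g_n-d_C(z_n).$$
As $u_n$ and $v_n$ are unit vectors, this forces $\langle v_n,u_n\rangle\to1$, that is, $u_n-v_n\to0$. Hence $a_n-\big(x_n+(s+g)u_n\big)\to0$. Lemma 2.2(b), and (2.2) with $t=s+g\le r$, now give
$$C\subset B[a_n,s]\quad\text{and}\quad d_S(a_n)\to s+g. \tag{3.1}$$

*Step 2: the centers converge.* Put $w:=a_m-a_n$. Since $y_n\in C\subset B[a_m,s]$ and $x_n\in S$,
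$$
\begin{aligned}
\|w\|^2+2s\langle w,v_n\rangle&=\|a_m-y_n\|^2-s^2\le0,\\
\|w\|^2+2(s+g_n)\langle w,v_n\rangle&=\|a_m-x_n\|^2-(s+g_n)^2\ge d_S^2(a_m)-(s+g_n)^2 .
\end{aligned}
$$
Multiply the first line by $s+g_n$ and subtract $s$ times the second:
$$g_n\|a_m-a_n\|^2\le s\big((s+g_n)^2-d_S^2(a_m)\big).$$
The right-hand side tends to $0$ as $m,n\to\infty$, and $g_n\ge g>0$. Thus $(a_n)$ is a Cauchy sequence. By (3.1), its limit $a$ satisfies $C\subset B[a,s]$ and $d_S(a)=s+g$. ■

**Remark 3.1** The bound $g\le r-s$ is sharp, and when $g=r-s$ the gap need not be attained.

To see this, let $0<s<r<+\infty$, let $K$ be a nonempty bounded closed convex set, and put $S:=\{d_K\ge r\}$. This set is $r$-prox-regular. Indeed, if $z\notin S$ and $x\in\operatorname{Proj}_S(z)$, then $d_K(x)=r$. With $u:=(\operatorname{proj}_K(x)-x)/r$, the half-space $\{\langle u,\cdot-x\rangle\le0\}$ lies in $S$, so $z-x$ is a positive multiple of $u$. Moreover $B(x+ru,r)$ misses $S$, because $x+ru\in K$.

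(a) Take $K=\{0\}$ and $C=B[0,\rho]$ with $0<\rho<s$. Then $C$ is $s$-strongly convex and $g=r-\rho$. The conclusion of Theorem 3.1 fails, since $d_S\le r<s+g$ on $X$.

(b) In $\ell^2$, with its usual basis $(e_j)$, take $K=\{k:|k_j|\le1/j\text{ for all }j\}$ and $C=B[0,s]$. Since $d_K(x)<\|x\|$ for $x\neq0$, every point of $S$ has norm greater than $r$. On the other hand, $(r+1/j)e_j\in S$ for all $j$. So the gap equals $r-s$ and is not attained. ■

Sets in contact are handled by shrinking $C$. The next statement contains [1, Theorem 5.3], where $S\cap C$ is assumed to consist of one boundary point of $C$. The limit argument uses the fact that $\|\cdot-y\|^2-\|\cdot-x\|^2$ is affine, a cancellation familiar from the work of E. Asplund [2].

**Theorem 3.2** *Let $r>0$ be real, let $S\subset X$ be $r$-prox-regular, and let $C\subset X$ be $r$-strongly convex and not a singleton. If $\bar x\in S\cap C$ and $S\cap\operatorname{int}C=\emptyset$, then there is a unit vector $v$ with*
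$$C\subset B[\bar x-rv,r]\quad\text{and}\quad S\cap B(\bar x-rv,r)=\emptyset .$$

**Proof.** Let $c$ be the midpoint of $\bar x$ and another point of $C$. Then $\|c-\bar x\|\le r$, and $B[c,\delta]\subset C$ for some $\delta>0$ by Lemma 2.2(a). For $t\in\,]0,1[$, the set $C_t:=(1-t)C+tc$ is $(1-t)r$-strongly convex, and $C_t+B(0,t\delta)\subset\operatorname{int}C$. Therefore
$$0<t\delta\le\operatorname{gap}(S,C_t)\le t\|c-\bar x\|\le r-(1-t)r .$$
Let $a_t$ be a center given by Theorem 3.1 for $S$ and $C_t$. Each point of $C$ is within $2tr$ of $C_t$, so for all $y\in C$ and $x\in S$,
$$\|a_t-y\|\le(1+t)r\quad\text{and}\quad\|a_t-x\|\ge(1-t)r .$$
It follows that $\|a_t-y\|^2-\|a_t-x\|^2\le4tr^2$, and the left-hand side is a continuous affine function of $a_t$. The bounded family $(a_t)$ has a weak limit $a$ along some sequence $t_n\downarrow0$. Then $\rho:=\|a-\bar x\|\le r$ and
$$\|a-y\|\le\|a-x\|\quad\text{for all }y\in C,\ x\in S .$$
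Taking $x=\bar x$ gives $C\subset B[a,\rho]$, whence $\rho>0$. Taking $y=\bar x$ gives $\bar x\in\operatorname{Proj}_S(a)$. With $v:=(\bar x-a)/\rho$, we have $B[a,\rho]\subset B[\bar x-rv,r]$, and $d_S(\bar x-rv)=r$ by (2.2). ■

## 4 Separation by quadratic functionals

Following [1], for $x^*\in X$ and $r\in\,]0,+\infty]$ we put
$$q_{x^*,r}:=\langle x^*,\cdot\rangle-\frac1{2r}\|\cdot\|^2,$$
with $1/\infty=0$. The last result is [1, Theorem 4.3]. Its statement involves $\operatorname{proj}_S(x)$, whose existence is classical (see [12, Theorem 15.28]). Here that existence comes from Theorem 3.1 applied to a singleton.

**Theorem 4.1** *Let $S\subset X$ be $r$-prox-regular with $r\in\,]0,+\infty]$, and let $x\in X$ satisfy $0<d:=d_S(x)<r$. Then $p:=\operatorname{proj}_S(x)$ is well defined. Moreover, for $x^*:=(\frac1r-\frac1d)p+\frac1dx$ there is $\alpha\in\mathbb R$ such that*
$$S\subset\{q_{x^*,r}<\alpha\}\quad\text{and}\quad q_{x^*,r}(x)>\alpha\ge\sup_Sq_{x^*,r}.$$

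**Proof.** Choose a real $s\in\,]0,r-d]$. The set $\{x\}$ is the intersection of two tangent closed balls of radius $s$, so Theorem 3.1 gives $a$ with $\|a-x\|\le s$ and $d_S(a)\ge s+d$. Define $p$ by $(s+d)x=sp+da$, and note that $\|p-a\|\le s+d$. For $w\in S$, identity (2.1) gives
$$\|w-x\|^2\ge\frac{s}{s+d}\|w-p\|^2+d(s+d)-sd=\frac{s}{s+d}\|w-p\|^2+d^2 .$$
Every minimizing sequence for $d_S(x)$ therefore converges to $p$, so $\operatorname{Proj}_S(x)=\{p\}$.

Write $u:=(x-p)/d$ and $q:=q_{x^*,r}$. Since $x^*=u+p/r$,
$$q(w)-q(p)=\langle u,w-p\rangle-\frac1{2r}\|w-p\|^2\quad\text{for all }w\in X .$$
For $w\in S$ and $0<t<r$, (2.2) gives $\|w-p-tu\|\ge t$, that is, $\langle u,w-p\rangle\le\|w-p\|^2/(2t)$. Letting $t\uparrow r$ shows that $q\le q(p)$ on $S$. Finally, $q(x)-q(p)=d-d^2/(2r)>d/2$, so $\alpha:=q(p)+d/2$ has the required properties. ■
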